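# ONE INDUCTION, USED TWICE: a Short Proof of the Axiomatic Characterization of Graph Separation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Pearl and Paz states that a dependency model on a finite set coincides with separation in an undirected graph exactly when it satisfies symmetry, decomposition, intersection, strong union and transitivity. The customary proof has two halves, one showing that separations are independencies and one showing the converse. This paper replaces both by a single short induction that compares two arbitrary models and never mentions a graph. Applying it twice, with the models exchanged, proves the theorem. Applying it once gives the unique minimal I-map of any finite model satisfying the first three axioms. We also assemble, from known ideas, a short and complete proof that d-separation is sound for Bayes networks built from a finite semi-graphoid.

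## 1. INTRODUCTION: from Two Arguments to One

A graph represents a body of knowledge perfectly when it passes two tests: each separation it displays is a true independence, and each true independence is displayed. The tests look quite different. The first begins with paths and ends with a statement about information, while the second runs the other way. Accordingly, they are usually treated by separate arguments.

Consider the report [Pearl, 1986]. Its Theorem 2, due to [Pearl & Paz, 1985], gives five axioms that are necessary and sufficient for an undirected graph to pass both tests. It is the report's one complete axiomatization of a network type, and we take it as the main theorem. Its proof of sufficiency rests on three pieces:

1. a derived composition rule, which reduces statements about sets to statements about single elements;
2. a descending induction, which shows that independence implies separation;
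3. the converse implication, which is not argued there and amounts to the report's Theorem 3.

The third piece is the harder half. Pearl and Paz prove it by another descending induction, reproduced in [Pearl, 1988] and [Lauritzen, 1996]. The shortest alternative we know is that of [Montague & Rajaratnam, 2015]. It enlarges the two separated sets until they fill the graph outside the separator, and then applies a many-set form of intersection, which must itself be derived from the usual form. The second piece can also be shortened, by applying transitivity repeatedly along a path. With either improvement, each half still has its own argument. A characterization for undirected graphs also follows from the much broader theory of mixed graphs in [Sadeghi, 2017].

Our observation is that one argument suffices. The Pearl–Paz induction for the third piece needs nothing about the graph beyond four of the five axioms. It can therefore be stated for two abstract models, and when both satisfy all five axioms their roles can be exchanged. The first two pieces then disappear, and the whole of sufficiency costs what one half did before. The individual inference steps are those of Pearl and Paz. Our contribution is the graph-free statement and its use in both directions, which we have not seen elsewhere.

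Section 2 states the axioms and proves the comparison lemma. Section 3 derives the main theorem in full, including the logical independence of the axioms, and obtains the report's Theorem 3 as a corollary. Section 4 is independent of the main proof. It treats the report's principal result on directed graphs, Theorem 9, which is stated there without proof. No proof below relies on a cited result.

## 2. COMPARING TWO DEPENDENCY MODELS

Throughout, $U$ is a finite set. Greek letters denote its elements, and $x,y,z,v,w$ denote subsets. Juxtaposition means union, and an element is identified with its singleton.

**Definition:** A *triplet* $(x,z,y)$ consists of three pairwise disjoint subsets of $U$. A *dependency model* is a set $I$ of triplets. We write $I(x,z,y)$ for membership, read "$x$ is independent of $y$ given $z$." Following the report's convention on the null set, every model contains the *trivial* triplets, those with $x$ or $y$ empty.

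The axioms are the following, for pairwise disjoint $x,y,z,w$ and for $\gamma\notin xyz$.

Symmetry
$$I(x,z,y)\iff I(y,z,x) \tag{1.a}$$

Decomposition
$$I(x,z,yw)\Rightarrow I(x,z,y)\ \&\ I(x,z,w) \tag{1.b}$$

Intersection
$$I(x,zw,y)\ \&\ I(x,zy,w)\Rightarrow I(x,z,yw) \tag{1.c}$$

Strong union
$$I(x,z,y)\Rightarrow I(x,zw,y) \tag{1.d}$$

Transitivity
$$I(x,z,y)\Rightarrow I(x,z,\gamma)\ \text{ or }\ I(\gamma,z,y) \tag{1.e}$$

**Definition:** A *pair triplet* is a triplet of the form $(\alpha,\,U-\alpha-\beta,\,\beta)$.

**Lemma 1 (comparison):** Let $I$ and $J$ be models on $U$, both satisfying symmetry and decomposition. Suppose that $I$ satisfies strong union and transitivity, and that $J$ satisfies intersection. If every pair triplet of $I$ belongs to $J$, then $I\subseteq J$.

**Proof:** Otherwise, choose $(x,z,y)\in I-J$ with $z$ as large as possible. It is neither trivial nor a pair triplet. Since both models are symmetric, we are free to exchange $x$ and $y$. Doing so if necessary, we find disjoint nonempty sets $v,w$ with

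$$y\subseteq vw,\qquad I(x,z,v),\qquad I(x,z,w).$$

- If one of $x,y$, say $y$, has two or more elements, split it into $v$ and $w$ and use decomposition.
- If both are singletons, some $\gamma$ lies outside $xyz$. Transitivity gives, say, $I(x,z,\gamma)$. Take $v=y$ and $w=\gamma$.

By strong union, $(x,zw,v)$ and $(x,zv,w)$ belong to $I$. By the choice of $z$, they belong to $J$. Intersection now gives $J(x,z,vw)$, and decomposition gives $J(x,z,y)$, a contradiction. Q.E.D.

## 3. MARKOV NETS

### 3.1 The Characterization Theorem

**Definition:** For an undirected graph $G$ on $U$, let $S_G$ be the model consisting of all triplets $(x,z,y)$ such that every path from $x$ to $y$ meets $z$. The graph is an *I-map* of a model $I$ if $S_G\subseteq I$, and a *perfect map* if $S_G=I$. A model with a perfect map is a *graph-isomorph*.

The only possible path from $\alpha$ to $\beta$ that avoids all other vertices is a single edge. Hence

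$$S_G(\alpha,\,U-\alpha-\beta,\,\beta)\iff \alpha\text{ and }\beta\text{ are not adjacent in }G. \tag{2}$$

For a symmetric model $I$, let $G_0$ be the graph in which distinct $\alpha,\beta$ are adjacent exactly when their pair triplet is not in $I$.

**Theorem 1:** [Pearl & Paz, 1985; Pearl, 1986, Theorem 2] A dependency model $I$ on a finite set is a graph-isomorph if and only if it satisfies (1.a)–(1.e). Its only perfect map is then $G_0$. None of the five axioms follows from the other four.

**Proof:**

1. *Necessity.* Every $S_G$ satisfies symmetry, decomposition and strong union directly from its definition. For intersection, take a path from $x$ to $yw$ avoiding $z$, and stop it at its first vertex in $yw$. This gives a path to $y$ avoiding $zw$ or a path to $w$ avoiding $zy$, so one premise fails. For transitivity, paths from $x$ to $\gamma$ and from $\gamma$ to $y$, both avoiding $z$, together contain a path from $x$ to $y$ avoiding $z$.

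2. *Sufficiency.* The models $I$ and $S_{G_0}$ both satisfy all five axioms, and by (2) they have the same pair triplets. Lemma 1 gives $I\subseteq S_{G_0}$ and, with the models exchanged, $S_{G_0}\subseteq I$. By (2), no other graph is a perfect map.

3. *Independence.* Let $U=\{1,2,3\}$. Each row below lists the nontrivial triplets of a model that violates only the named axiom.

| Axiom violated | Nontrivial triplets |
|---|---|
| Symmetry | $(1,3,2)$ alone |
| Decomposition | $(1,\emptyset,\{2,3\})$ and its mirror image |
| Intersection | $(1,2,3)$, $(1,3,2)$ and their mirror images |
| Strong union | $(1,\emptyset,2)$, $(1,\emptyset,3)$ and their mirror images |
| Transitivity | $(1,\emptyset,2)$, $(1,3,2)$ and their mirror images |

To check the rows, note that an instance of an axiom with $x$, $y$ or $w$ empty holds automatically. On three elements, the remaining instances of decomposition have a premise $(\alpha,\emptyset,\beta\gamma)$. Those of intersection have premises $(\alpha,\beta,\gamma)$ and $(\alpha,\gamma,\beta)$. Those of strong union and transitivity have a premise $(\alpha,\emptyset,\beta)$. Q.E.D.

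### 3.2 The Minimal I-Map

Lemma 1 asks only three axioms of $J$. It therefore also applies to models that have no perfect map.

**Corollary 1:** [Pearl & Paz, 1985; Pearl, 1986, Theorem 3] Let $J$ be a model on a finite set satisfying (1.a)–(1.c), and let $G_0$ be its graph. A graph $G$ is an I-map of $J$ if and only if it contains every edge of $G_0$. Thus $G_0$ is the unique edge-minimal I-map of $J$.

**Proof:** By (2), $G$ contains $G_0$ exactly when every pair triplet of $S_G$ belongs to $J$. By Lemma 1 with $I=S_G$, this is equivalent to $S_G\subseteq J$. Q.E.D.

### 3.3 Illustration

Suppose that $I$ satisfies the five axioms and that $G_0$ is the chain $1-2-3-4$. The same reduction to pair triplets settles questions in both directions.

The graph displays $(1,2,4)$. Transitivity and strong union, applied in the graph, lead to the pair triplets $(1,\{2,3\},4)$ and $(1,\{2,4\},3)$. These belong to $I$, where intersection and decomposition turn them back into $(1,2,4)$.

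The graph does not display $(1,4,3)$. If $I$ contained it, transitivity and strong union, now applied in $I$, would lead to $(1,\{3,4\},2)$ or $(2,\{1,4\},3)$. Each would deny an edge of the chain.

## 4. BAYES NETS

### 4.1 Construction and d-Separation

For directed graphs, strong union and transitivity can fail, so Lemma 1 does not apply. Two other axioms are used instead.

**Definition:** A *semi-graphoid* is a model satisfying (1.a), (1.b) and the following.

Weak union
$$I(x,z,yw)\Rightarrow I(x,zw,y) \tag{3.a}$$

Contraction
$$I(x,zy,w)\ \&\ I(x,z,y)\Rightarrow I(x,z,yw) \tag{3.b}$$

Conditional independence in any discrete distribution $P$ is a semi-graphoid [Dawid, 1979]. Indeed, symmetry is clear from $P(x,y\mid z)=P(x\mid z)P(y\mid z)$. The other three axioms together say that, on conditioning events of positive probability,

$$P(x\mid z,y,w)=P(x\mid z)\iff P(x\mid z,y,w)=P(x\mid z,y)\ \ \&\ \ P(x\mid z,y)=P(x\mid z).$$

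The implication to the left is immediate, and the one to the right follows by averaging over $w$.

**Definition:** Fix an ordering of $U$, and let $\mathrm{pr}(\alpha)$ be the set of predecessors of $\alpha$. A *Bayes net* of $I$ is formed by drawing arrows into each $\alpha$ from a set of *parents* $\mathrm{pa}(\alpha)\subseteq\mathrm{pr}(\alpha)$ such that

$$I\big(\alpha,\ \mathrm{pa}(\alpha),\ \mathrm{pr}(\alpha)-\mathrm{pa}(\alpha)\big). \tag{4}$$

The report's construction is the case in which $I$ comes from a positive distribution and the parent sets are minimal.

**Definition:** A *path* has distinct vertices and may traverse arrows in either direction. An interior vertex is a *collider* if both of its arrows on the path point into it. An *ancestor* of a set is a vertex with a directed path, possibly of length zero, into that set. A path is *blocked* by $z$ if it has an interior non-collider in $z$, or a collider that is not an ancestor of $z$. For disjoint $x,y,z$, we say that $z$ *d-separates* $x$ from $y$ if it blocks every path from $x$ to $y$.

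### 4.2 Soundness of d-Separation

The proof in [Verma & Pearl, 1988] removes the last vertex and distinguishes four cases, establishing new d-separations as the induction proceeds. The proof in [Lauritzen et al., 1990] passes through a moral graph. Below, paths are handled once, before the induction starts, and no moral graph is needed.

The ideas are known. Lemma 2 is one direction of the pruning criterion of [Darwiche, 2009], which [Di Guardia et al., 2026] also use in proving soundness. Rerouting a path at a collider is a standard device. Dividing the ancestors into two sides appears in [Lauritzen et al., 1990] and [Henson, Lal & Pusey, 2014]. Only the arrangement is ours.

**Lemma 2:** Suppose that $z$ d-separates $x$ from $y$ in a directed acyclic graph. Let $A$ be the set of ancestors of $xyz$, and let $H$ be the subgraph on $A$ with all arrows out of $z$ deleted. Then no path in $H$ joins $x$ to $y$.

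**Proof:** Otherwise, take such a path $p$ with the fewest colliders. Each interior non-collider is the tail of an arrow of $H$, so it lies outside $z$. Since $p$ is blocked in the original graph, it has a collider $\gamma$ that is not an ancestor of $z$ there.

As $\gamma\in A$, a directed path $q$ leads from $\gamma$ into $x$ or $y$, say $y$. It avoids $z$, so it lies in $H$. Follow $p$ from $x$ until it first meets $q$, and then follow $q$. This is a path in $H$ from $x$ to $y$, and all its colliders are colliders of $p$ that come strictly before $\gamma$. This contradicts the choice of $p$. Q.E.D.

**Theorem 2:** [Verma & Pearl, 1988; Pearl, 1986, Theorem 9] Let $I$ be a semi-graphoid on a finite set. If $z$ d-separates $x$ from $y$ in a Bayes net of $I$, then $I(x,z,y)$.

**Proof:** Take $A$ and $H$ as in Lemma 2. Let $L$ be the union of the connected components of $H$ that meet $x$, and let $R=A-L$. Then $x\subseteq L$ and $y\subseteq R$. No arrow of $H$ joins $L$ to $R$, so every parent of a vertex in $A$ lies on that vertex's side or in $z$.

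For an initial segment $T$ of $A$ in the given ordering, put

$$a=(T\cap L)-z,\qquad c=T\cap z,\qquad b=(T\cap R)-z.$$

We prove $I(b,c,a)$ by induction on $T$. It is trivial for $T=\emptyset$.

Assume it for $T$, and let $\alpha$ be the next vertex of $A$. By symmetry we may suppose that $\alpha\in L$, so that $\mathrm{pa}(\alpha)\subseteq ca$. Decomposition, weak union and symmetry turn (4) into $I(b,ca,\alpha)$. Contraction with $I(b,c,a)$ gives $I(b,c,a\alpha)$. If $\alpha\notin z$, this is the claim for $T\cup\alpha$. If $\alpha\in z$, the claim is $I(b,c\alpha,a)$, which follows by weak union.

At $T=A$ we have $I(R-z,\,z,\,L-z)$. Decomposition and symmetry give $I(x,z,y)$. Q.E.D.
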